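# An elementary proof of the semidefinite complementarity reformulation for robust Nash equilibria of quadratic games with Euclidean uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N$-person game in mixed strategies with quadratic costs, in which the cost matrices and the opponents' strategies are known only to lie in Euclidean balls. Suppose that each player has at least three pure strategies and that the worst case of each player's own quadratic term is convex. Nishimura, Hayashi and Fukushima showed that the robust Nash equilibria of such a game are characterized by a semidefinite complementarity problem (SDCP). Their proof depends on the duality theory of nonconvex quadratic programs with two constraints. We give a proof in which the multipliers of the nonconvex worst-case problem are written down from a maximizer of a concave function on a ball, and are checked by the Cauchy–Schwarz inequality. The only theorem quoted is the Lagrange multiplier theorem for convex programs. An example shows that the characterization can fail when a player has two pure strategies.

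**Keywords.** non-cooperative games, robust Nash equilibrium, semidefinite complementarity problems, hidden convexity

## 1 Introduction

In a game with uncertain data, a cautious player may judge each strategy by the largest cost it could incur. An equilibrium among such players is called a *robust Nash equilibrium*. The concept is due to Aghassi and Bertsimas [1] and to Hayashi, Yamashita and Fukushima [8]. For Euclidean uncertainty in either the cost matrices or the opponents' strategies, the equilibria of bimatrix and quadratic games are described by second-order cone complementarity problems [8, 13].

Nishimura, Hayashi and Fukushima [15, Theorem 3.2] treated both kinds of uncertainty together and obtained a *semidefinite complementarity problem* (SDCP). Here a player's worst cost involves the maximum of a bi-affine function over a product of two balls. The difficulty is to show that this nonconvex problem has no Lagrangian duality gap. Their argument has three layers:

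1. Beck and Eldar [3] prove strong duality for two quadratic constraints over the complex numbers. They transfer it to the real case, under an extra condition, by comparing the real and complex images of a quadratic mapping.
2. From this, [14, Theorem 3.1] derives an exact semidefinite programming (SDP) reformulation, provided that a certain kernel is never one-dimensional near an optimum.
3. That proviso is verified for spherical uncertainty sets, which gives [14, Theorem 3.4].

We know of no other proof of the SDCP theorem in the literature, but several general theories are close to it. Beck [2] and Wang and Kılınç-Karzan [16] prove exactness of SDP relaxations for quadratic programs with a repeated block structure. Ben-Tal and den Hertog [4] obtain conic quadratic robust counterparts through simultaneous diagonalization. Burer and Anstreicher [5] solve arbitrary bi-affine problems over two balls by means of Hildebrand's description [9] of the Lorentz-positive cone. The last two approaches lead to constraints different from those of [15], and the experiments in [5] show that the Lagrangian bound can have a gap for general bi-affine objectives.

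In this paper we prove [15, Theorem 3.2] for the same SDCP and under the same hypotheses: mixed strategies, at least three pure strategies per player, spherical uncertainty sets, and convex worst-case quadratic terms. The three layers are replaced by two short lemmas. They use no S-lemma, complex variables, rank reduction or spectral decomposition, and zero radii need no separate treatment. The final passage from a convex SDP to its optimality conditions is the same as in [15].

The basic devices are borrowed. The first is to add a multiple of $1-\|v\|^2$ in order to remove the wrong curvature, and then to move to the unit sphere along a harmless direction. This comes from work on the trust-region subproblem by Fortin and Wolkowicz [7], Jeyakumar and Li [11], and Ho-Nguyen and Kılınç-Karzan [10, Section 2.1], and our Lemma 2.2 is modeled on the last of these. The second is the elimination of a Frobenius-bounded perturbation by the Cauchy–Schwarz inequality, which is standard [6, 8]. Our contribution is to apply the first device under a square root, and to observe that a tangent plane of the resulting function supplies both multipliers required in [15].

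Section 2 contains the definitions and the two lemmas. Section 3 deduces the SDCP reformulation. Section 4 shows by an example that the dimension hypothesis cannot be dropped, and Section 5 closes with some remarks.

Our notation is as follows. $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathcal S^n_+$ is its positive semidefinite cone. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We put $\langle X,Y\rangle:=\operatorname{tr}(X^\top Y)$ and write $X\perp Y$ when this is zero. The all-ones vector is $\mathbf 1$, the $k$-th unit vector is $e_k$, and $\otimes$ is the Kronecker product. The operator $\operatorname{vec}$ stacks the columns of a matrix.

## 2 Preliminaries

### 2.1 Definition of robust Nash equilibrium

Let $\mathcal I:=\{1,\dots,N\}$ and $\mathcal I_{-i}:=\mathcal I\setminus\{i\}$. Player $i$ chooses $x^i$ from a set $S_i\subseteq\mathbb R^{m_i}$, and $x^{-i}:=(x^j)_{j\in\mathcal I_{-i}}$ collects the other choices. The cost $f_i^{\hat u^i}(x^i,\hat x^{-i})$ depends on an unknown parameter $\hat u^i\in U_i$ and an unknown perturbation $\hat x^{-i}\in X_i(x^{-i})$ of $x^{-i}$. The worst cost is

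$$
\tilde f_i(x^i,x^{-i}):=\sup\{f_i^{\hat u^i}(x^i,\hat x^{-i})\mid \hat u^i\in U_i,\ \hat x^{-i}\in X_i(x^{-i})\}.
$$

**Definition 2.1.** A tuple $(x^i)_{i\in\mathcal I}\in\prod_i S_i$ is a *robust Nash equilibrium* if $x^i$ minimizes $\tilde f_i(\cdot,x^{-i})$ over $S_i$ for every $i\in\mathcal I$.

### 2.2 SDP reformulation of a worst-case bilinear cost

In this subsection $x$ and $y$ stand for the strategies of one player and one opponent. Fix $n\ge2$, $x\in\mathbb R^p$, $y\in\mathbb R^n$, $A\in\mathbb R^{p\times n}$, $\rho,\sigma\ge0$ and $\Gamma\in\mathbb R^{n\times(n-1)}$, with

$$
\mathbf 1^\top y=1,\qquad \mathbf 1^\top\Gamma=0,\qquad \Gamma^\top\Gamma=\sigma^2I. \tag{2.1}
$$

For $U\in\mathbb R^{p\times n}$ and $v\in\mathbb R^{n-1}$, let

$$
g(U,v):=x^\top(A+\rho U)(y+\Gamma v).
$$

Let $B$ be the closed unit ball of $\mathbb R^{n-1}$. We wish to represent

$$
\varphi:=\max\{g(U,v)\mid \|U\|_F\le1,\ v\in B\}.
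$$

Since $x^\top Uw=\langle U,xw^\top\rangle$, the Cauchy–Schwarz inequality gives

$$
\max_{\|U\|_F\le 1}x^\top Uw=\|x\|\,\|w\|\qquad(w\in\mathbb R^n). \tag{2.2}
$$

Put $\kappa:=\rho\|x\|$ and define

$$
\ell(v):=\|y+\Gamma v\|^2+\sigma^2(1-\|v\|^2)=\|y\|^2+\sigma^2+2y^\top\Gamma v, \tag{2.3}
$$

$$
h(v):=x^\top A(y+\Gamma v)+\kappa\sqrt{\ell(v)} .
$$

The function $\ell$ is affine. It is positive on $B$, because $\mathbf 1^\top(y+\Gamma v)=1$ forces $y+\Gamma v\neq0$. Hence $h$ is smooth and concave near $B$. Choose a maximizer $v^*$ of $h$ over $B$, and set $h^*:=h(v^*)$.

**Lemma 2.2.** *If $n\ge3$, then $h^*\le\varphi$.*

*Proof.* As $n-1\ge2$, there is a nonzero $d\in\mathbb R^{n-1}$ with $y^\top\Gamma d=0$. Choose its sign so that $x^\top A\Gamma d\ge0$, and take $t\ge0$ such that $v:=v^*+td$ has norm one. Then $\ell(v^*)=\ell(v)=\|y+\Gamma v\|^2$, so (2.2) yields

$$
h^*\le x^\top A(y+\Gamma v)+\kappa\|y+\Gamma v\|=\max_{\|U\|_F\le1}g(U,v)\le\varphi. \qquad\square
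$$

**Lemma 2.3.** *Let $s:=\sqrt{\ell(v^*)}$ and $c:=\nabla h(v^*)$, and define the nonnegative numbers*

$$
\alpha^*:=\frac{\kappa s}{2},\qquad \beta^*:=\frac{\kappa\sigma^2}{2s}+\frac{\|c\|}{2}.
$$

*Then, for all $U\in\mathbb R^{p\times n}$ and $v\in\mathbb R^{n-1}$,*

$$
g(U,v)+\alpha^*(1-\|U\|_F^2)+\beta^*(1-\|v\|^2)\le h^*.
$$

*Proof.* The affine function

$$
T(v):=x^\top A(y+\Gamma v)+\frac\kappa2\Big(s+\frac{\ell(v)}{s}\Big)
$$

has the same value and gradient as $h$ at $v^*$. Maximality of $v^*$ gives $c^\top(v-v^*)\le0$ for $v\in B$, that is, $c^\top v^*=\|c\|$. Since $2\|v\|\le1+\|v\|^2$, every $v\in\mathbb R^{n-1}$ satisfies

$$
T(v)=h^*+c^\top v-\|c\|\le h^*-\frac{\|c\|}{2}(1-\|v\|^2). \tag{2.4}
$$

Next we use (2.2), the inequality $2ab\le sa^2+b^2/s$, and (2.3), in this order:

$$
\begin{aligned}
g(U,v)&\le x^\top A(y+\Gamma v)+\kappa\|U\|_F\|y+\Gamma v\|\\
&\le x^\top A(y+\Gamma v)+\frac\kappa2\Big(s\|U\|_F^2+\frac{\|y+\Gamma v\|^2}{s}\Big)\\
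&=T(v)-\frac{\kappa s}{2}(1-\|U\|_F^2)-\frac{\kappa\sigma^2}{2s}(1-\|v\|^2).
\end{aligned}
$$

Inserting (2.4) proves the claim. $\square$

It remains to put this in matrix form. With $K:=x^\top\otimes I_n$ and diagonal blocks of orders $pn$, $n-1$ and $1$, define

$$
\begin{gathered}
M(x,y):=-\frac12\begin{bmatrix}0&\rho K^\top\Gamma&\rho K^\top y\\ \rho\Gamma^\top K&0&\Gamma^\top A^\top x\\ \rho y^\top K&x^\top A\Gamma&2x^\top Ay\end{bmatrix},\\[4pt]
M_\alpha:=\operatorname{diag}(-I,0,1),\quad M_\beta:=\operatorname{diag}(0,-I,1),\quad M_\lambda:=\operatorname{diag}(0,0,-1).
\end{gathered}\tag{2.5}
$$

For real $\alpha,\beta,\lambda$, let $G:=M(x,y)+\lambda M_\lambda-\alpha M_\alpha-\beta M_\beta$. Since $K\operatorname{vec}(U^\top)=U^\top x$, the vector $z=(\operatorname{vec}(U^\top),v,1)$ satisfies

$$
z^\top Gz=-\lambda-g(U,v)-\alpha(1-\|U\|_F^2)-\beta(1-\|v\|^2).
$$

The scalar multiples of such vectors are dense in $\mathbb R^{n(p+1)}$. Therefore

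$$
G\succeq0\iff g(U,v)+\alpha(1-\|U\|_F^2)+\beta(1-\|v\|^2)\le-\lambda\quad\text{for all }U,v. \tag{2.6}
$$

**Theorem 2.4.** *Suppose that (2.1) holds and $n\ge3$. Then*

$$
\varphi=\min\{-\lambda\mid \alpha\ge0,\ \beta\ge0,\ \lambda\in\mathbb R,\ G\succeq0\},
$$

*and the minimum is attained.*

*Proof.* For any feasible triple, restricting (2.6) to the two unit balls gives $\varphi\le-\lambda$. The triple $(\alpha^*,\beta^*,-h^*)$ is feasible by Lemma 2.3, and its objective value $h^*$ is at most $\varphi$ by Lemma 2.2. $\square$

### 2.3 Lagrange multipliers for convex programs

We use the textbook multiplier theorem under Slater's condition in the following form.

**Theorem 2.5** ([12, Sections 8.3 and 8.4]). *Let $\Omega\subseteq\mathbb R^q$ be convex and let $F:\mathbb R^q\to\mathbb R$ be convex. Let $G_1,\dots,G_r$ be affine maps from $\mathbb R^q$ to spaces of symmetric matrices, all positive definite at some common point of $\Omega$. Then $\bar\omega$ minimizes $F$ over $\{\omega\in\Omega\mid G_j(\omega)\succeq0\text{ for all }j\}$ if and only if there are symmetric matrices $Z_j$ such that $0\preceq Z_j\perp G_j(\bar\omega)\succeq0$ for all $j$, and $\bar\omega$ minimizes $F-\sum_j\langle G_j,Z_j\rangle$ over $\Omega$.*

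## 3 SDCP reformulation of robust Nash equilibrium problems

We now turn to the game of [15, Section 3]. Its costs and strategy sets are

$$
f_i^{\hat u^i}(x^i,\hat x^{-i})=\frac12(x^i)^\top\hat A_{ii}x^i+\sum_{j\in\mathcal I_{-i}}(x^i)^\top\hat A_{ij}\hat x^j, \tag{3.1}
$$

$$
S_i=\{x^i\in\mathbb R^{m_i}\mid x^i\ge0,\ \mathbf 1^\top x^i=1\}, \tag{3.2}
$$

where the parameter $\hat u^i$ consists of the matrices $\hat A_{ij}\in\mathbb R^{m_i\times m_j}$ $(j\in\mathcal I)$.

**Assumption A.** *There are matrices $A_{ij}$ and scalars $\rho_{ij},\sigma_{ij}\ge0$ such that, for each $i\in\mathcal I$:*

(a) $X_i(x^{-i})=\prod_{j\in\mathcal I_{-i}}\{x^j+\delta\mid\|\delta\|\le\sigma_{ij},\ \mathbf 1^\top\delta=0\}$;

(b) $U_i=\prod_{j\in\mathcal I}\{A_{ij}+\Delta\mid\|\Delta\|_F\le\rho_{ij}\}$;

(c) $Q_i:=A_{ii}+\rho_{ii}I$ *is symmetric and positive semidefinite.*

For $j\ne i$, let the columns of $\Gamma_{ij}$ be $\sigma_{ij}$ times any orthonormal basis of $\{\delta\in\mathbb R^{m_j}\mid\mathbf 1^\top\delta=0\}$. The $j$-th factor in (a) is then $\{x^j+\Gamma_{ij}v\mid\|v\|\le1\}$. For $x^j\in S_j$, the data

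$$
(x,y,A,\rho,\sigma,\Gamma)=(x^i,x^j,A_{ij},\rho_{ij},\sigma_{ij},\Gamma_{ij})
$$

satisfy (2.1). Write $\varphi_{ij}(x^i,x^j)$, $M^{ij}(x^i,x^j)$, $M^{ij}_\alpha$, $M^{ij}_\beta$ and $M^{ij}_\lambda$ for the corresponding objects of Section 2.2.

The uncertain quantities in different terms of (3.1) vary independently. Applying (2.2) to the first term, we obtain

$$
\tilde f_i(x^i,x^{-i})=\frac12(x^i)^\top Q_ix^i+\sum_{j\in\mathcal I_{-i}}\varphi_{ij}(x^i,x^j). \tag{3.3}
$$

The matrix $M^{ij}(x^i,x^j)$ is linear in $x^i$. With $M_k^{ij}(x^j):=M^{ij}(e_k,x^j)$, the matrix $G$ thus becomes

$$
G^{ij}:=\sum_{k=1}^{m_i}x^i_kM_k^{ij}(x^j)+\lambda_{ij}M^{ij}_\lambda-\alpha_{ij}M^{ij}_\alpha-\beta_{ij}M^{ij}_\beta .
$$

For fixed $x^{-i}$, we associate with player $i$ the following convex problem in the variables $x^i$ and $(\alpha_{ij},\beta_{ij},\lambda_{ij})_{j\in\mathcal I_{-i}}$:

$$
\begin{array}{ll}
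\text{minimize}&\dfrac12(x^i)^\top Q_ix^i-\displaystyle\sum_{j\in\mathcal I_{-i}}\lambda_{ij}\\[6pt]
\text{subject to}&x^i\in S_i,\qquad \alpha_{ij}\ge0,\quad\beta_{ij}\ge0,\quad G^{ij}\succeq0\quad(j\in\mathcal I_{-i}).
\end{array}\tag{3.4}
$$

The SDCP has the additional unknowns $Z^{ij}\in\mathcal S^{m_j(m_i+1)}$ and $\nu^i\in\mathbb R$. Using the abbreviation

$$
\xi^i:=Q_ix^i-\Big(\sum_{j\in\mathcal I_{-i}}\langle M_k^{ij}(x^j),Z^{ij}\rangle\Big)_{k=1,\dots,m_i},
$$

it requires, for all $i\in\mathcal I$ and $j\in\mathcal I_{-i}$,

$$
\begin{gathered}
\mathcal S_+^{m_j(m_i+1)}\ni Z^{ij}\perp G^{ij}\in\mathcal S_+^{m_j(m_i+1)},\\
0\le x^i\perp\xi^i+\nu^i\mathbf 1\ge0,\qquad\mathbf 1^\top x^i=1,\\
0\le\alpha_{ij}\perp\langle M^{ij}_\alpha,Z^{ij}\rangle\ge0,\qquad0\le\beta_{ij}\perp\langle M^{ij}_\beta,Z^{ij}\rangle\ge0,\\
\langle M^{ij}_\lambda,Z^{ij}\rangle=-1.
\end{gathered}\tag{3.5}
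$$

This is system (3.7) of [15], with two misprints corrected to agree with the KKT conditions displayed just before it. The matrix order is $m_j(m_i+1)$, and $\xi^i+\nu^i\mathbf 1$ must be nonnegative.

**Theorem 3.1** ([15, Theorem 3.2]). *Let the game be given by (3.1) and (3.2), with $m_i\ge3$ for all $i\in\mathcal I$, and let Assumption A hold. Then $(x^i)_{i\in\mathcal I}$ is a robust Nash equilibrium if and only if there exist $\alpha_{ij},\beta_{ij},\lambda_{ij},Z^{ij},\nu^i$ $(i\in\mathcal I,\ j\in\mathcal I_{-i})$ which together with it solve SDCP (3.5).*

*Proof.* Both conditions imply $x^j\in S_j$ for all $j$, so we assume this. Fix $i$ and $x^{-i}$.

*Step 1: best responses and (3.4).* By Theorem 2.4 and (3.3), for each fixed point of $S_i$ the minimum in (3.4) over the remaining variables is attained and equals the worst cost at that point. Hence $x^i$ minimizes $\tilde f_i(\cdot,x^{-i})$ over $S_i$ exactly when it extends to an optimal solution of (3.4).

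*Step 2: optimality conditions of (3.4).* Let $\Omega$ be the set defined by the constraints of (3.4) other than $G^{ij}\succeq0$. The choice $\alpha_{ij}=\beta_{ij}=t$, $\lambda_{ij}=-3t$ gives $G^{ij}=M^{ij}(x^i,x^j)+tI$, which is positive definite for large $t$. So Theorem 2.5 applies. A point is optimal in (3.4) exactly when, for some $Z^{ij}$ satisfying the first line of (3.5), it minimizes over $\Omega$ the function

$$
\begin{aligned}
&\Big[\frac12(x^i)^\top Q_ix^i-\sum_{j\in\mathcal I_{-i}}\langle M^{ij}(x^i,x^j),Z^{ij}\rangle\Big]\\
&\quad+\sum_{j\in\mathcal I_{-i}}\Big(\alpha_{ij}\langle M^{ij}_\alpha,Z^{ij}\rangle+\beta_{ij}\langle M^{ij}_\beta,Z^{ij}\rangle-\lambda_{ij}\big(1+\langle M^{ij}_\lambda,Z^{ij}\rangle\big)\Big).
\end{aligned}
$$

This minimization separates. The bracket is convex in $x^i$ with gradient $\xi^i$, so it is minimal over $S_i$ exactly when $(\xi^i)^\top x^i=\min_k\xi^i_k$. This is the second line of (3.5), with $\nu^i=-\min_k\xi_k^i$. Minimality in $\alpha_{ij},\beta_{ij}\ge0$ is the third line, and minimality in $\lambda_{ij}\in\mathbb R$ is the fourth.

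Different players have disjoint sets of auxiliary variables, so Steps 1 and 2 for all $i$ prove the theorem. $\square$

## 4 Numerical example

The hypothesis $m_i\ge3$ entered only through the choice of $d$ in Lemma 2.2. The following example, which is not needed for the proof, shows that it cannot be omitted. Take $N=2$, $m_1=4$, $m_2=2$, and

$$
A_{11}=0,\quad A_{12}=\begin{bmatrix}0&7e_1\end{bmatrix},\quad A_{21}=0,\quad A_{22}=\operatorname{diag}(2,5),\quad \rho_{12}=7,\quad\sigma_{12}=\tfrac{2\sqrt2}{7},
$$

with all other radii zero. Assumption A holds, and the unique best response of player 2 to any strategy is $y=(5/7,2/7)^\top$.

Write $x$ for the strategy of player 1. Up to an immaterial sign, $\Gamma_{12}=(2/7,-2/7)^\top$. Thus $y+\Gamma_{12}v$ runs from $(3/7,4/7)^\top$ to $(1,0)^\top$ as $v$ runs from $-1$ to $1$. The function $\max_{\|U\|_F\le1}g(U,v)$ is convex in $v$, so it is largest at an endpoint, and

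$$
\tilde f_1(x,y)=\max\{7\|x\|,\ 4x_1+5\|x\|\}.
$$

At $\bar x=\frac14\mathbf 1$ this equals $7/2$, while every other $x\in S_1$ has $7\|x\|>7/2$. Hence $(\bar x,y)$ is the unique robust Nash equilibrium.

Now consider any feasible point of (3.4) for player 1 with $x=\bar x$. In (2.6), take $U$ to be a positive multiple of $\bar x(y+\Gamma_{12}v)^\top$, first with $(v,\|U\|_F)=(1,7/6)$ and then with $(v,\|U\|_F)=(-1,5/6)$. This gives

$$
-\lambda\ge\frac{49}{12}-\frac{13}{36}\alpha,\qquad-\lambda\ge\frac{37}{12}+\frac{11}{36}\alpha .
$$

Averaging with weights $11/24$ and $13/24$ shows that the objective value is at least $85/24$.

On the other hand, at $x'=(3,4,4,4)^\top/15$ we have

$$
h(v)=\tfrac25(1-v)+\|x'\|\sqrt{37+12v}.
$$

Since $\|x'\|\ge1/2$, we have $h'(v)\ge-2/5+3/7>0$ on $[-1,1]$, and so $h^*=7\sqrt{57}/15<85/24$. Lemma 2.3 holds for $n=2$ and provides a feasible point of (3.4) with this objective value.

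Consequently $\bar x$ is not part of an optimal solution of (3.4). Step 2 above does not use the dimension hypothesis, so the equilibrium $(\bar x,y)$ is not part of any solution of SDCP (3.5).

## 5 Concluding remarks

We have proved the SDCP reformulation of [15] without nonconvex duality theory. The proof shows what each geometric hypothesis does. The spherical matrix uncertainty gives (2.2), the spherical strategy uncertainty makes $\ell$ affine, and the third pure strategy provides a direction along which $\ell$ is constant.

The same computation gives a one-variable formula for the worst cost. Under (2.1), with $n\ge3$ and $\kappa>0$,

$$
\varphi=\min_{t>0}\Big\{x^\top Ay+\frac{\rho^2\|x\|^2}{2t}+\frac t2\big(\|y\|^2+\sigma^2\big)+\big\|\Gamma^\top(A^\top x+ty)\big\|\Big\}.
$$

Indeed, the expression in braces is the maximum over $B$ of $x^\top A(y+\Gamma v)+\kappa^2/(2t)+t\ell(v)/2$. This affine function dominates $h$ on $B$. For $t=\kappa/s$ it equals $T$, whose maximum over $B$ is $h^*=\varphi$. For fixed $y$ the formula is second-order cone representable in $(x,t)$, in line with the conic quadratic results of [4].

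For general ellipsoidal uncertainty sets, (2.2) and (2.3) are no longer available, and our argument makes no claim in that case.
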